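# On the exact conditions for Rényi entropy convergence of normalized maxima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let an absolutely continuous distribution belong to the max domain of attraction of a law $G$. For every order $0<\beta\le\infty$ at which the Rényi entropy of $G$ is finite, the Shannon order included, we give a necessary and sufficient condition for the entropy of the linearly normalized maxima to converge to that of $G$. At finite orders, the condition is that one of the entropies be finite and that the von Mises condition hold in an averaged sense, which is strictly weaker than the pointwise one. We determine all finite limits that the entropies can have on an open interval of such orders. We also characterize convergence in relative entropy under the classical centering. Finally, for an explicit scaling sequence, assumed finite, convergence of the entropy to that of $G$ at one such finite order already implies membership of the domain of attraction.

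**Keywords:** Rényi entropy, Relative entropy, Max domain of attraction, von Mises condition, Tauberian theorem.

**MSC 2020 classification:** 60G70, 94A17, 40E05

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random variables with distribution function $F$ and density $f$, and let $M_n=\max(X_1,\dots,X_n)$. Write $\bar F=1-F$, and let $l(F)$ and $r(F)$ be the endpoints of $F$. The notation $F\in\mathcal D(G)$ means that
$$F^n(a_nx+b_n)\to G(x),\qquad x\in\mathbb R,\tag{1.1}$$
for some $a_n>0$ and $b_n\in\mathbb R$. Up to an affine map, every nondegenerate limit is one of the laws
$$G(x)=G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0.$$
These are the Fréchet laws ($\gamma=1/\alpha>0$), the Weibull laws ($\gamma=-1/\alpha<0$) and the Gumbel law $G_0(x)=\exp(-e^{-x})$. We denote the density of $G$ by $g$, and that of $(M_n-b_n)/a_n$ by $g_n$. For $x$ near $r(F)$ put
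$$u(x)=\begin{cases}\gamma x,&\gamma>0,\\ \int_x^{r(F)}\bar F(y)\,dy\big/\bar F(x),&\gamma=0,\\ -\gamma\,(r(F)-x),&\gamma<0,\end{cases}\qquad\quad R(x)=\frac{u(x)f(x)}{\bar F(x)}.$$
The *von Mises condition* is $R(x)\to1$ as $x\uparrow r(F)$.

For a density $h$, the Rényi entropies are
$$H_\beta(h)=\frac{1}{1-\beta}\log\int h^\beta\quad(\beta\ne1),\qquad H_1(h)=-\int h\log h,\qquad H_\infty(h)=-\log\|h\|_\infty .$$
We call $H_1(h)$ finite if $h\log h$ is integrable. The relative entropy is $D(h\|g)=\int h\log(h/g)$. Multiplying a random variable by $a>0$ adds $\log a$ to each $H_\beta$. Hence the validity of $H_\beta(g_n)\to H_\beta(g)$ depends neither on the constants in (1.1) nor on the affine version of $G$.

For sums with finite variance, Barron (1986) proved that the relative entropy to the normal limit tends to zero as soon as it is finite once. Bobkov and Marsiglietti (2019) treat Rényi entropies of sums.

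For maxima, Saeb (2014a) obtained $H_\beta(g_n)\to H_\beta(g)$ for $1<\beta<\infty$ when $f\in L^\beta$ is positive and decreasing near $r(F)$. Rates and divergences are considered in Saeb (2014b, 2018). Monotonicity implies the von Mises condition. Under that condition, de Haan and Resnick (1982) had proved $g_n\to g$ in $L^\beta$, $0<\beta\le\infty$, provided $f,g\in L^\beta$. Sweeting (1985) extended their results and showed that the von Mises condition characterizes locally uniform convergence of $g_n$.

At the Shannon order, Ravi and Saeb (2014) and Saeb (2024) treat maxima and $k$th extremes. The abstract of the latter paper mentions necessary and sufficient conditions, but its theorem assumes a nonincreasing density. Johnson (2024) proves convergence in relative entropy to the Gumbel law for a class of von Mises functions.

The entropy convergence theorems for maxima known to us thus give sufficient conditions that control $f$ pointwise. Our aim is to find the exact conditions. At finite orders with $H_\beta(g)$ finite, the von Mises condition turns out not to be necessary. On the other hand, finiteness of the entropies is not sufficient, even for smooth positive densities, in contrast with Barron's theorem.

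Section 2 states the results and Section 3 proves them. Appendix A computes the entropies of the limit laws, and Appendix B lists the classical results that we use.

## 2. Main Results

Put $\kappa=\beta+(\beta-1)\gamma$. We call $\beta\in(0,\infty)$ *admissible* if $\kappa>0$. By Lemma A.1, this means exactly that $H_\beta(g)$ is finite. Define
$$d_\beta(v)=\begin{cases}\min(1,|v-1|),&0<\beta<1,\\ |\log v|,&\beta=1,\\ |v-1|^{\beta-1},&1<\beta<\infty.\end{cases}$$
The *averaged von Mises condition of order $\beta$* is
$$\lim_{x\uparrow r(F)}\mathsf E\big[d_\beta(R(X))\mid X>x\big]=0.\tag{$V_\beta$}$$
For $n\ge k$, let $g_{n,k}$ be the density of the $k$th largest of $X_1,\dots,X_n$, normalized as in (1.1). Let $g^{(k)}=g\,(-\log G)^{k-1}/\Gamma(k)$ be the density of its limit law.

**Theorem 2.1.** *Let $F\in\mathcal D(G_\gamma)$ be absolutely continuous and let $\beta$ be admissible. The following are equivalent.*

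*(a) $H_\beta(g_n)\to H_\beta(g)$.*

*(b) $H_\beta(g_m)$ is finite for some $m$, and $(V_\beta)$ holds.*

*If $\beta\neq1$, they are also equivalent to each of the following.*

*(c) $H_\beta(g_m)$ is finite for some $m$, and*
$$\lim_{x\uparrow r(F)}\frac{u(x)^{\beta-1}}{\bar F(x)^\beta}\int_x^{r(F)}f(y)^\beta\,dy=\frac1\kappa.\tag{2.1}$$

*(d) $\int|g_n-g|^\beta\to0$.*

*Condition $(V_\beta)$ implies $\|g_n-g\|_1\to0$, and for $\beta<1$ it is equivalent to this convergence.*

*The equivalence of (a) and (b) also holds with $g_{n,k},g^{(k)}$ in place of $g_n,g$, for every fixed $k\ge1$ and every $\beta\in(0,\infty)$ with $\beta k+(\beta-1)\gamma>0$.*

The entropy $H_\infty(g)$ is finite exactly when $\gamma\ge-1$.

**Theorem 2.2.** *Let $F\in\mathcal D(G_\gamma)$ be absolutely continuous, with $\gamma\ge-1$. Then $H_\infty(g_n)\to H_\infty(g)$ if and only if some $g_m$ is essentially bounded and*
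$$\limsup_{x\uparrow r(F)}\ \frac{u(x)}{\bar F(x)}\operatorname*{ess\,sup}_{y>x}f(y)\le1.\tag{2.2}$$

**Remark 2.1.** If $1<\beta\le\infty$ and $H_\beta(g)=-\infty$, then $H_\beta(g_n)\to-\infty$ with no further condition, because the $L^\beta$ norm is lower semicontinuous under weak convergence. Together with Theorems 2.1 and B.2, this recovers the theorem of Saeb (2014a): his hypotheses give $R\to1$ and finiteness at $m=1$. The only orders we do not treat are $\beta\le\gamma/(1+\gamma)$ with $\gamma>0$, where $H_\beta(g)=+\infty$.

**Remark 2.2.** Condition (2.1) says that the Rényi entropy of $(X-x)/u(x)$, given $X>x$, tends to that of the generalized Pareto law. Bercher and Vignat (2008) studied convergence of this kind. The condition can fail for simple densities. If $f(x)=ce^{-x}(1+\cos x^2)$ on $(0,\infty)$, then $\bar F(x)\sim ce^{-x}$ and $F\in\mathcal D(G_0)$. For $\beta=2$, however, the limit in (2.1) is $3/4$ rather than $1/2$.

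The next two theorems describe how convergence can fail. For a random variable $W$ with values in $(0,\infty]$, put $\|W\|_p=(\mathsf EW^p)^{1/p}$ for $p\ne0$ and $\|W\|_0=\exp\mathsf E\log W$. We call $F$ *smooth* if it has a density that is positive and $C^\infty$ on $(l(F),r(F))$.

**Theorem 2.3.** *Fix $\gamma$, a nonempty open interval $J$ of admissible orders, and a function $h:J\to\mathbb R$. There is an absolutely continuous $F\in\mathcal D(G_\gamma)$ with $H_\beta(g_n)\to h(\beta)$ for all $\beta\in J$ if and only if*
$$h(\beta)=H_\beta(g)-\log\|W\|_{\beta-1},\qquad\beta\in J,\tag{2.3}$$
*for some $W$ with values in $(0,\infty]$ and $\mathsf EW^{-1}\le1$. In that case $F$ can be chosen smooth. The law of $W$ is determined by $h$. For every such $F$, it is the weak limit on $[0,\infty]$ of the law of $R(X)$ given $X>x$.*

**Theorem 2.4.** *For absolutely continuous $F\in\mathcal D(G_\gamma)$, the set of $\beta\in(0,\infty)$ for which $(V_\beta)$ holds is one of*
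$$\emptyset,\qquad(0,b)\ \text{ with }1\le b\le\infty,\qquad(0,b]\ \text{ with }1\le b<\infty.$$
*For every $\gamma$, each of these sets occurs for a smooth $F$ that violates the von Mises condition and has $H_\beta(g_n)$ finite for all $n$ and all admissible $\beta$.*

For relative entropy the centering matters. We take
$$b_n=a_n/\gamma\quad(\gamma>0),\qquad b_n=r(F)+a_n/\gamma\quad(\gamma<0).\tag{2.4}$$
In the usual Fréchet and Weibull coordinates, these are the classical centerings at $0$ and at $r(F)$. For $\gamma=0$, any $b_n$ satisfying (1.1) is allowed.

**Theorem 2.5.** *Let $F\in\mathcal D(G_\gamma)$ be absolutely continuous, with centering (2.4) if $\gamma\neq0$. Then $D(g_n\|g)\to0$ if and only if $D(g_m\|g)<\infty$ for some $m$ and $(V_1)$ holds.*

Our last result does not assume (1.1). The scale $c_n$ in it plays the part that the standard deviation plays for sums.

**Theorem 2.6.** *Let $F$ be any absolutely continuous distribution function, let $\gamma\in\mathbb R$, and let $\beta$ be admissible. Suppose that*
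$$c_n=\frac{\beta^\kappa}{\Gamma(\kappa)}\int_{\{0<F<1\}}\Big\{F(x)^n\big(-n\log F(x)\big)^{1+\gamma}\Big\}^\beta dx$$
*is finite for some $n$, and hence for all larger $n$. For these $n$, let $g_n^*$ be the density of $M_n/c_n$. Then $H_\beta(g_n^*)\le H_\beta(g)$. Moreover, $H_\beta(g_n^*)\to H_\beta(g)$ if and only if $F\in\mathcal D(G_\gamma)$, $(V_\beta)$ holds, and some $H_\beta(g_m^*)$ is finite. In that case $c_n\sim a_n$.*

**Remark 2.3.** For $\beta=1$ and $\gamma=0$, $c_n$ is the cumulative entropy of $M_n$, and the inequality is known (Rao et al., 2004; Di Crescenzo and Longobardi, 2009). Di Crescenzo et al. (2021) study the fractional version of this functional. The point of Theorem 2.6 is the equivalence.

The proofs write $\int g_n^\beta$ as a Laplace transform in $n$ and apply Karamata's theorem. They work with the ratio $f/F$, whose logarithm is the max-score of Johnson (2024). Lemma 3.3 is an instance of the known principle that strict convexity turns weak convergence into strong convergence (see Visintin, 1984). The law of $W$ in Theorem 2.3 is a Young measure, and it is realized by the usual device of rapid oscillation.

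## 3. Proofs

Throughout, $p=\beta-1$, $\xi$ is a standard exponential variable, and $C$ is a constant that may change from line to line. Limits in $t$ are taken as $t\downarrow0$. The class $RV_\theta$ consists of the positive measurable functions $B$ on $(0,\infty)$ with $B(ts)/B(t)\to s^\theta$ for every $s>0$. Put $z(s)=(s^{-\gamma}-1)/\gamma$, read as $-\log s$ if $\gamma=0$. Then $G(z(s))=e^{-s}$ and $g(z(s))=e^{-s}s^{1+\gamma}$.

For any absolutely continuous $F$, define
$$Q(t)=\inf\{x:F(x)\ge e^{-t}\},\qquad\rho(t)=e^tf(Q(t)),\qquad t>0.$$
Then $F(Q(t))=e^{-t}$, the variable $Q(\xi/n)$ has the law of $M_n$, and $0<\rho<\infty$ almost everywhere. Let $\lambda$ be the image under $-\log F$ of Lebesgue measure on $\{0<F<1\}$. For a Borel set $S\subset(0,\infty)$,
$$\int_S\frac{dt}{\rho(t)}=\mathsf E\,\frac{1_S(-\log F(X))}{f(X)}=\big|\{x:f(x)>0,\ -\log F(x)\in S\}\big|.$$
Consequently
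$$\lambda(s,t]=Q(s)-Q(t),\qquad\lambda(dt)\ge dt/\rho(t).\tag{3.1}$$

From now on, until the proof of Theorem 2.6, let $F\in\mathcal D(G_\gamma)$. Fix $t_0$ such that $u>0$ on $[Q(t_0),r(F))$. Put $A(t)=u(Q(t))\,t/(e^t-1)$ for $t\le t_0$, and $A(t)=A(t_0)$ for $t>t_0$. Theorem B.1 and $1-e^{-t}\sim t$ give
$$A\in RV_{-\gamma},\quad A(1/n)\sim a_n,\quad u(x)\sim A(-\log F(x)),\quad\frac{Q(ts)-Q(t)}{A(t)}\to z(s).\tag{3.2}$$
The function $\log A$ is bounded on each $[\varepsilon,\infty)$. By Theorem B.3, $\log(A(ts)/A(t))$ is therefore bounded for $t>0$ and $1\le s\le2$. Iterating this bound gives
$$|\log(A(ts)/A(t))|\le C(1+|\log s|),\qquad s,t>0.\tag{3.3}$$

Define
$$w(t)=A(t)\rho(t)/t,\qquad\sigma(dt)=t\,\lambda(dt)/A(t).$$
Then $w=R\circ Q$ on $(0,t_0]$. Let $W_t$ be the function $w$, regarded as a random variable on $(0,t)$ with the uniform law. If $X=Q(\xi)$ and $t=-\log F(x)$, then $\{X>x\}=\{\xi<t\}$ almost surely. The conditional density of $\xi$ on this event is $(1+o(1))/t$, uniformly on $(0,t)$. Hence
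$$(V_\beta)\iff\mathsf E\,d_\beta(W_t)\to0.\tag{3.4}$$

**Lemma 3.1.** *Let $\nu$ be a nonnegative Borel measure on $(0,\infty)$. Let $B\in RV_{\theta-1}$ with $\theta>0$, and let $0\le c<\infty$. The statements*
$$\text{(i)}\ \ \frac{\nu(0,t]}t\to c,\qquad\qquad\text{(ii)}\ \ \frac1{tB(t)}\int_{(0,t]}B\,d\nu\to\frac c\theta$$
*are equivalent. If $\int e^{-yt}B(t)\,\nu(dt)<\infty$ for some $y$, they are also equivalent to*
$$\text{(iii)}\ \ \frac y{B(1/y)}\int e^{-yt}B(t)\,\nu(dt)\to c\,\Gamma(\theta)\qquad(y\to\infty).$$
*In (iii) it suffices that $y$ run through an arithmetic progression.*

*Proof.* Under (i), the measures $\nu(t\,\cdot)/t$ converge vaguely to $c\,ds$. Also $B(ts)/B(t)\to s^{\theta-1}$ uniformly on $[1/2,1]$. Therefore
$$\frac1{tB(t)}\int_{(t/2,t]}B\,d\nu\to c\,\frac{1-2^{-\theta}}\theta.$$
Apply this at $2^{-j}t$ and sum over $j\ge0$. The weights $2^{-j}B(2^{-j}t)/B(t)$ tend to $2^{-j\theta}$, and by Potter's bound they are at most $2\cdot2^{-j\theta/2}$. Dominated convergence gives (ii).

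Under (ii), the measures $(B\nu)(t\,\cdot)/(tB(t))$ converge vaguely to $cs^{\theta-1}ds$. Integrating $B(t)/B(ts)$ over $(1/2,1]$ gives $\nu(t/2,t]/t\to c/2$. Summation gives (i).

The equivalence of (ii) and (iii) is Theorem B.4. The last assertion holds because the integral in (iii) is monotone in $y$ and the factor in front of it is regularly varying. ∎

**Lemma 3.2.** *We have $\sigma(dt)\ge dt/w(t)$ and $\sigma(0,t]\sim t$. In particular, $\limsup\mathsf EW_t^{-1}\le1$.*

*Proof.* The inequality follows from (3.1). By (3.1) and (3.2), $\lambda(t\,\cdot)/A(t)$ converges vaguely on $(0,\infty)$ to $s^{-1-\gamma}ds$. Moreover, $sA(t)/A(ts)\to s^{1+\gamma}$ uniformly on $[1/2,1]$. Hence $\sigma(t/2,t]/t\to1/2$. Now sum over dyadic intervals. ∎

Put $L_p(v)=(v^p-1)/p$ for $p\neq0$, and $L_0(v)=\log v$.

**Lemma 3.3.** *Let $Y_j$ be random variables with values in $(0,\infty)$ and $\limsup\mathsf EY_j^{-1}\le1$. Let $0<\beta<\infty$. Then $\liminf\|Y_j\|_p\ge1$, and*
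$$\|Y_j\|_p\to1\iff\mathsf E\,d_\beta(Y_j)\to0.$$
*Either condition implies $\mathsf E|Y_j^{-1}-1|\to0$.*

*Proof.* Since $p>-1$, Jensen's inequality gives $\|Y_j\|_p\ge\|Y_j\|_{-1}$. This proves the first claim.

The function $\psi(v)=L_p(v)+v^{-1}-1$ vanishes at $1$ and has derivative $v^{-2}(v^{p+1}-1)$. It is thus nonnegative, and bounded away from zero outside every neighbourhood of $1$. If $\|Y_j\|_p\to1$, then $\mathsf EL_p(Y_j)\to0$. Hence $\mathsf E\psi(Y_j)\to0$, and $Y_j\to1$ in probability. The condition $\mathsf Ed_\beta(Y_j)\to0$ also implies convergence in probability.

We may therefore assume that $Y_j\to1$ in probability. Then
$$\mathsf E|Y_j^{-1}-1|=2\,\mathsf E(1-Y_j^{-1})^++\mathsf EY_j^{-1}-1\to0.$$
If $p<0$, both conditions now hold, because $|v^p-1|\le|v^{-1}-1|$. If $p=0$, they are equivalent because $\mathsf E\log^-Y_j\le\mathsf E|Y_j^{-1}-1|\to0$. If $p>0$, they are equivalent by Lemma B.1. ∎

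**Lemma 3.4.** *Let $k\ge1$ and $0<\beta<\infty$ satisfy $\theta:=\beta k+p\gamma>0$, and let $0<c<\infty$. If $H_\beta(g_{m,k})$ is finite, so is $H_\beta(g_{n,k})$ for all $n\ge m$. Furthermore,*
$$H_\beta(g_{n,k})\to H_\beta(g^{(k)})-\log c$$
*if and only if some $H_\beta(g_{m,k})$ is finite and $\|W_t\|_p\to c$.*

*Proof.* The $k$th largest observation has the law of $Q(T_n)$, where $T_n$ has density
$$\tau_n(t)=K_n(1-e^{-t})^{k-1}e^{-(n-k+1)t},\qquad K_n=n\binom{n-1}{k-1}\sim\frac{n^k}{\Gamma(k)}.$$
The formula for the density of an order statistic gives
$$g_{n,k}\Big(\frac{Q(t)-b_n}{a_n}\Big)=a_n\tau_n(t)\rho(t)=\frac{a_n\,t\,\tau_n(t)}{A(t)}\,w(t).\tag{3.5}$$

*Case $\beta\ne1$.* Put $B(t)=(1-e^{-t})^{\beta(k-1)}(t/A(t))^p$, so that $B\in RV_{\theta-1}$. Put $y_n=\beta(n-k+1)$. Integrating the $p$th power of (3.5) against $\tau_n$ gives
$$\int g_{n,k}^\beta=a_n^pK_n^\beta\int_0^\infty e^{-y_nt}B(t)w(t)^p\,dt.$$
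This proves the claim about finiteness. By (3.2), $B(1/y_n)/y_n\sim\beta^{-\theta}n^{-\beta k}a_n^{-p}$. Suppose that one of the integrals is finite. Lemma 3.1 with $\nu=w^p\,dt$ then shows that $\mathsf EW_t^p\to c^p$ if and only if
$$\int g_{n,k}^\beta\to c^p\,\frac{\Gamma(\theta)}{\beta^\theta\,\Gamma(k)^\beta}=c^p\int(g^{(k)})^\beta.$$
The last equality is Lemma A.1.

*Case $\beta=1$.* Let $q_n(s)$ be the factor in front of $w(t)$ in (3.5), evaluated at $t=s/n$. Then
$$q_n(s)\to s^{k+\gamma}e^{-s}/\Gamma(k)=g^{(k)}(z(s)).$$
By (3.3) and $te^{-t}\le1-e^{-t}\le t$, we have $|\log q_n(s)|\le C(1+s+|\log s|)$. The density of $nT_n$ tends to $s^{k-1}e^{-s}/\Gamma(k)$ and is at most $Cs^{k-1}e^{-s/k}$. Thus $\log q_n(nT_n)$ is integrable, and its mean tends to $-H_1(g^{(k)})$ by dominated convergence.

It follows that $H_1(g_{n,k})$ is finite exactly when $\int\tau_n|\log w|<\infty$. If this holds for $n=m$, it holds for all $n\ge m$. In that case $\int_1^\infty\tau_n|\log w|\to0$, since $\tau_n\le Cn^ke^{-(n-m)}\tau_m$ on $[1,\infty)$. Hence
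$$H_1(g_{n,k})=H_1(g^{(k)})-\int_0^1\tau_n\log w\,dt+o(1).\tag{3.6}$$

Lemma 3.1 does not apply directly to $\log w$, which may change sign. Let $\sigma_1$ be the restriction of $\sigma$ to $(0,1]$, and put
$$\nu(dt)=1_{(0,1]}(t)\log w(t)\,dt+\sigma_1(dt).$$
This finite measure is nonnegative, by Lemma 3.2 and the inequality $\log v+1/v\ge1$. Apply Lemma 3.1 with $B(t)=(1-e^{-t})^{k-1}$ to both $\sigma_1$ and $\nu$. It gives $\int\tau_n\,d\sigma_1\to1$. It also shows that $\int\tau_n\,d\nu$ has a finite limit if and only if $\nu(0,t]/t$ has one, and that the limits then agree. Since $\nu(0,t]/t=\mathsf E\log W_t+1+o(1)$, we obtain
$$\int_0^1\tau_n\log w\,dt\to\log c\iff\mathsf E\log W_t\to\log c.$$
Together with (3.6), this completes the proof. ∎

**Proof of Theorem 2.1.** The equivalence of (a) and (b), for every $k$, follows from Lemma 3.4 with $c=1$, Lemmas 3.2 and 3.3, and (3.4).

Let $\beta\ne1$. Put $B(s)=e^{-\beta s}(s/A(s))^p\in RV_{\kappa-1}$ and $t=-\log F(x)$. Then $\int_x^{r(F)}f^\beta=\int_0^tBw^p$, and (3.2) gives $\bar F(x)^\beta u(x)^{-p}\sim tB(t)$. By Lemma 3.1, (2.1) is equivalent to $\mathsf EW_t^p\to1$. So (c) is equivalent to (a), by Lemma 3.4.

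Next we consider total variation. Put
$$Z_n=(Q(\xi/n)-b_n)/a_n.\tag{3.7}$$
This variable has density $g_n$. By (1.1) and the convergence of quantile functions, $Z_n\to z(\xi)$. Hence (3.5) with $k=1$ gives
$$\frac{g(Z_n)}{g_n(Z_n)}=\frac{1+o(1)}{w(\xi/n)}\quad\text{almost surely}.$$
We also have
$$\tfrac12\|g_n-g\|_1=\mathsf E\Big(1-\frac{g(Z_n)}{g_n(Z_n)}\Big)^+,\qquad\mathsf E\Big|1-\frac{g(Z_n)}{g_n(Z_n)}\Big|\le\|g_n-g\|_1.$$
Thus $\|g_n-g\|_1\to0$ if and only if $w(\xi/n)\to1$ in probability. Lemma 3.1, with $B=1$, $c=0$ and $\nu=1_{\{|w-1|>\varepsilon\}}dt$, shows that this is equivalent to $W_t\to1$ in probability. By (3.4), the latter is $(V_\beta)$ for $\beta<1$, and it follows from $(V_\beta)$ for every $\beta$.

Finally, let $\beta\ne1$. Under (a), we now know that $g_n\to g$ in measure and $\int g_n^\beta\to\int g^\beta$. Lemma B.1 gives (d). Conversely, (d) implies (a) by the triangle inequality for the usual metric of $L^\beta$. ∎

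**Proof of Theorem 2.2.** Put $\theta=1+\gamma\ge0$, $B(t)=t/A(t)\in RV_\theta$ and $\rho^*(t)=\operatorname{ess\,sup}_{(0,t)}\rho$. By (3.2), condition (2.2) is equivalent to
$$\limsup\rho^*(t)/B(t)\le1.\tag{3.8}$$
Also, by (3.5),
$$\|g_n\|_\infty=\operatorname*{ess\,sup}_{s>0}\,na_ne^{-s}\rho(s/n),\qquad na_n\sim\frac1{B(1/n)},\qquad\|g\|_\infty=\sup_{s>0}e^{-s}s^\theta.$$

Suppose that $\|g_n\|_\infty\to\|g\|_\infty$. Then $g_n$ is essentially bounded for large $n$. For fixed $s$ we have $\|g_n\|_\infty\ge na_ne^{-s}\rho^*(s/n)$, and therefore
$$\limsup_n\frac{\rho^*(s/n)}{B(s/n)}\le\frac{\|g\|_\infty}{e^{-s}s^\theta}.$$
Since $\rho^*$ is monotone and $B$ is regularly varying, the same bound holds for $\limsup\rho^*(t)/B(t)$. Taking the infimum over $s$ gives (3.8).

Conversely, assume (3.8) and $\|g_m\|_\infty<\infty$. The latter gives $\rho(t)\le Ce^{mt}$ almost everywhere. Weak convergence gives $\liminf\|g_n\|_\infty\ge\|g\|_\infty$, so only an upper bound is needed.

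Fix $\varepsilon>0$. Since $\rho\le\rho^*$ almost everywhere, we can choose $\delta$ such that, on $(0,\delta]$, $\rho\le(1+\varepsilon)B$ almost everywhere and Potter's bound holds for $B$. Choose $\eta>0$ with $\eta^\theta\le\|g\|_\infty$. This is also possible when $\theta=0$, since then $\|g\|_\infty=1$. We bound $na_ne^{-s}\rho(s/n)$ almost everywhere on three ranges.

- For $s\le\eta$, it is at most $na_n\rho^*(\eta/n)\le\eta^\theta+o(1)$.
- For $\eta<s\le n\delta$, it is at most $(1+\varepsilon)na_ne^{-s}B(s/n)$. By Theorem B.3, this equals $(1+\varepsilon)e^{-s}s^\theta+o(1)$ uniformly on the range.
- For $s>n\delta$, it is at most $Cna_ne^{-(n-m)\delta}$, which tends to zero.

Hence $\limsup\|g_n\|_\infty\le(1+\varepsilon)\|g\|_\infty$. ∎

The examples for Theorems 2.3 and 2.4 come from one construction.

**Lemma 3.5.** *Let $v_1,v_2,\dots$ be positive $C^\infty$ functions on $[0,1]$, equal to $1$ near both endpoints, with $\int_0^1v_j\to1$. Put $v(t)=v_j(j(j+1)t-j)$ on $[1/(j+1),1/j]$ and $v=1$ on $[1,\infty)$. Define $F$ by*
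$$F(Q(t))=e^{-t},\qquad Q(t)=\int_t^1s^{-1-\gamma}v(s)\,ds.$$
*Then $F$ is smooth, $F\in\mathcal D(G_\gamma)$, and $w(t)v(t)\to1$. For every Borel function $\varphi\ge0$, all limit points of $t^{-1}\int_0^t\varphi(v)$ lie between $\liminf_j\int_0^1\varphi(v_j)$ and $\limsup_j\int_0^1\varphi(v_j)$. For admissible $\beta$, all the entropies $H_\beta(g_n)$ are finite provided that*
$$\int_0^1t^{\kappa-1}v^{-p}\,dt<\infty\quad(\beta\ne1),\qquad\int_0^1|\log v|\,dt<\infty\quad(\beta=1).\tag{3.9}$$

*Proof.* At $t=1/j$, the mean of $\varphi(v)$ over $(0,t)$ is a convex combination of the numbers $\int_0^1\varphi(v_i)$, $i\ge j$. Other values of $t$ are handled by monotonicity of the integral and $j/(j+1)\to1$. This proves the claim about limit points.

Taking $\varphi(v)=v$ shows that $v(ts)\,ds\to ds$ vaguely. Thus $t^\gamma(Q(ts)-Q(t))\to z(s)$, and (1.1) holds with $a_n=n^\gamma$ and $b_n=Q(1/n)$. The function $Q$ is $C^\infty$ with $Q'<0$, so $F$ is smooth and $f(Q(t))=e^{-t}t^{1+\gamma}/v(t)$. Hence $w(t)v(t)=t^\gamma A(t)\to1$.

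The same formula for $f$ shows that (3.9) makes $H_\beta(f)$ finite. Lemma 3.4 extends finiteness to all $n$. ∎

**Proof of Theorem 2.3.** *Necessity.* By Lemma 3.4,
$$\|W_t\|_p\to\exp\{H_\beta(g)-h(\beta)\},\qquad\beta\in J.$$
By Lemma 3.2, the variables $V_t=1/W_t$ are tight as $t\downarrow0$. Every subsequential weak limit $V$ takes values in $[0,\infty)$ and has $\mathsf EV\le1$.

Let $\beta\in J$ and $p\ne0$. For small $t$, the family $V_t^{-p}$ is uniformly integrable. If $p<0$, this follows from $0<-p<1$ and Lemma 3.2. If $p>0$, it follows from the bound at a larger order in $J$. If $1\in J$, then moments of $V_t$ of both signs are bounded, so $V>0$ almost surely and $\log V_t$ is uniformly integrable. Hence (2.3) holds with $W=1/V$.

Equation (2.3) prescribes the finite Mellin transform $\int_{(0,\infty)}y^{-p}\,\mathsf P(V\in dy)$ on an open interval of values of $p$. This determines the law of $V$ on $(0,\infty)$, and therefore also its mass at zero. So the law of $W$ is unique, and $W_t$ converges weakly to it. By the observation preceding (3.4), the conditional law of $R(X)$ has the same limit.

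*Sufficiency.* Let $V=1/W$. Let $\mathcal F$ consist of the functions $y\mapsto y^{-p}$ with $\beta\in J\setminus\{1\}$, together with $\log^+$ and $\log^-$ if $1\in J$. Since $h$ is finite and $\mathsf EV\le1$, we have $\mathsf E\varphi(V)<\infty$ for every $\varphi\in\mathcal F$.

Let $V^{(j)}$ be the following mixture. With probability $1-1/j$ it is distributed as $\min(\max(V,1/j),j)$. With probability $1/j$ it equals $1+j(1-\mathsf EV)$. Each $\varphi\in\mathcal F$ is monotone and is $o(y)$ as $y\to\infty$. Dominated convergence therefore gives
$$\mathsf EV^{(j)}\to1,\qquad\mathsf E\varphi(V^{(j)})\to\mathsf E\varphi(V)\quad(\varphi\in\mathcal F).$$

Approximate the quantile function of $V^{(j)}$, within $e^{-j}$ in $L^1[0,1]$, by a $C^\infty$ function $v_j$ that takes values in $[1/j,j+1]$ and equals $1$ near the endpoints. On $[1/j,j+1]$, each $\varphi\in\mathcal F$ has a Lipschitz constant that grows at most polynomially in $j$. Hence $\int_0^1v_j\to1$ and $\int_0^1\varphi(v_j)\to\mathsf E\varphi(V)$.

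Lemma 3.5 now gives a smooth $F\in\mathcal D(G_\gamma)$ with $t^{-1}\int_0^t\varphi(v)\to\mathsf E\varphi(V)$ for all $\varphi\in\mathcal F$. Since $wv\to1$, it follows that $\|W_t\|_p\to\|W\|_p$ for $\beta\in J$. Condition (3.9) follows from Lemma 3.1. Finally, Lemma 3.4 gives $H_\beta(g_n)\to h(\beta)$. ∎

**Proof of Theorem 2.4.** By Lemmas 3.2 and 3.3, $\liminf\|W_t\|_p\ge1$, and $(V_\beta)$ is equivalent to $\|W_t\|_p\to1$. Since $\|W_t\|_p$ is nondecreasing in $p$, $(V_\beta)$ implies $(V_{\beta'})$ for $\beta'<\beta$. The conditions with $\beta<1$ all coincide. This gives the stated list.

To obtain the empty set, take all $v_j$ in Lemma 3.5 equal to one nonconstant function with integral $1$. Then $v$ and $1/v$ are bounded, so (3.9) holds. The strict form of Jensen's inequality gives $\lim\|W_t\|_p>1$ for every $p>-1$. In particular, the von Mises condition fails.

For the other sets, fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that has compact support in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Put
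$$1/v_j(s)=1+y_j\,\chi(s/\varepsilon_j),\qquad y_j=\log(j+20),$$
where $0<\varepsilon_j\le1$ and $\varepsilon_j\to0$. Then $\int_0^1v_j\to1$, and $1\le1/v(t)\le1+\log(20+1/t)$. So (3.9) holds at every admissible order. The function $w$ is essentially unbounded near $0$, so the von Mises condition fails.

For $p<0$ we have $\int_0^1v_j^{-p}\to1$, and hence $(V_\beta)$ holds. For $p\ge0$,
$$\tfrac12\varepsilon_jL_p(1+y_j)\le\int_0^1L_p(1/v_j)\le\varepsilon_jL_p(1+y_j).$$
By Lemma 3.5, $(V_\beta)$ holds if the right side tends to zero, and fails if the right side is bounded away from zero. For $1\le b<\infty$, the choices
$$\varepsilon_j=\frac1{L_{b-1}(1+y_j)},\qquad\varepsilon_j=\frac1{L_{b-1}(1+y_j)\log y_j},\qquad\varepsilon_j=e^{-y_j}$$
give the sets $(0,b)$, $(0,b]$ and $(0,\infty)$, respectively. ∎

**Proof of Theorem 2.5.** Both statements imply that $D(g_m\|g)<\infty$ for some $m$, so we assume this. Let $Z_n$ be as in (3.7).

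*Case $\gamma=0$.* Here $-\log g(x)=x+e^{-x}$. For $\varphi\ge0$, Jensen's inequality gives the familiar bound
$$\mathsf E\varphi(Z_m)\le D(g_m\|g)+\log\int e^\varphi g.$$
The right side is finite for $\varphi(x)=(|x|+e^{-x})/2$. Hence $\log g(Z_m)$ is integrable, and $H_1(g_m)$ is finite. Markov's inequality for $e^{-Z_m}$ gives $e^{-mt}=\mathsf P(M_m\le Q(t))\le Ce^{Q(t)/a_m}$. Thus
$$-Q(t)\le C(1+t),\qquad t>0.\tag{3.10}$$

By (3.2), we can choose $\delta$ such that, on $(0,2\delta]$, we have $Q(t/2)-Q(t)\le A(t)$ and Potter's bound for $A$ with exponent $1/2$. Summing over dyadic intervals gives, for large $n$,
$$|Q(s/n)-Q(1/n)|\le Ca_n\max(s,1/s)^{1/2},\qquad0<s\le n\delta.$$
For $s>n\delta$, (3.10) gives $0\le Q(\delta)-Q(s/n)\le Cs/n$. This is at most $a_ns/2$ for large $n$, because $na_n\to\infty$. Also $(Q(1/n)-b_n)/a_n\to0$. Since $Q$ is decreasing, we obtain for all large $n$
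$$Z_n^+\le C(1+\xi^{-1/2}),\qquad Z_n^-\le C(1+\xi^{1/2})+\xi/2.$$
Dominated convergence yields $\mathsf E(Z_n+e^{-Z_n})\to\mathsf E(\xi-\log\xi)=H_1(g)$. Therefore
$$D(g_n\|g)=H_1(g)-H_1(g_n)+o(1),$$
and Theorem 2.1 gives the result.

*Case $\gamma\ne0$.* By (2.4), $1+\gamma(M_n-b_n)/a_n=u(M_n)/a_n$. Finiteness of $D(g_m\|g)$ forces $u(M_m)>0$, and hence $u(X)>0$, almost surely. The map $x\mapsto\gamma^{-1}\log u(x)$ is increasing, with derivative $1/u(x)$. The maxima $\tilde M_n$ of the variables $\tilde X_i=\gamma^{-1}\log u(X_i)$ satisfy
$$\tilde M_n-\gamma^{-1}\log a_n=\gamma^{-1}\log\Big(1+\gamma\,\frac{M_n-b_n}{a_n}\Big).$$
The bijection $x\mapsto\gamma^{-1}\log(1+\gamma x)$ carries $G_\gamma$ to $G_0$ and preserves relative entropy. So the law of $\tilde X$ lies in $\mathcal D(G_0)$ with scale constants $1$, and it has the same sequence of relative entropies.

By Theorem B.1, its function $\tilde u$ tends to $1$. Its hazard rate at $\gamma^{-1}\log u(x)$ is $R(x)$. Hence $(V_1)$ holds for $\tilde X$ exactly when it holds for $X$, and the first case applies. ∎

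**Proof of Theorem 2.6.** At first we use only (3.1), which holds for every absolutely continuous $F$. Let $\mu$ be the gamma law with density $\mu'(s)=\beta^\kappa s^{\kappa-1}e^{-\beta s}/\Gamma(\kappa)$. Put
$$w_n(s)=nc_n\rho(s/n)s^{-1-\gamma},\qquad\lambda_n(S)=\frac{\lambda(S/n)}{c_n},\qquad\pi_n(ds)=\mu'(s)s^{1+\gamma}\lambda_n(ds).$$
Since $\beta(1+\gamma)=\kappa+\gamma$, the definition of $c_n$ says that $\pi_n$ is a probability measure. By (3.1), $\pi_n\ge w_n^{-1}\mu$. Therefore $\int w_n^{-1}d\mu\le1$.

The value of $g_n^*$ at $Q(s/n)/c_n$ is $e^{-s}s^{1+\gamma}w_n(s)$. Regard $w_n$ as a random variable under $\mu$. Lemma A.1 then gives the identity
$$H_\beta(g_n^*)=H_\beta(g)-\log\|w_n\|_p.$$
For $\beta=1$, both sides are well defined in $[-\infty,\infty)$, because $\log^-w_n\le1/w_n$. The inequality $H_\beta(g_n^*)\le H_\beta(g)$ follows from $\|w_n\|_p\ge\|w_n\|_{-1}\ge1$.

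Suppose that $H_\beta(g_n^*)\to H_\beta(g)$. Lemma 3.3 gives $\int|w_n^{-1}-1|\,d\mu\to0$. The nonnegative measure $\pi_n-w_n^{-1}\mu$ then has mass tending to zero, so $\pi_n\to\mu$ in total variation. Hence $\lambda_n(s,s']\to z(s)-z(s')$ for $0<s<s'$. By (3.1),
$$\frac{Q(s/n)-Q(1/n)}{c_n}\to z(s),\qquad s>0.$$
Taking $s=\xi$ shows that (1.1) holds with $a_n=c_n$ and $b_n=Q(1/n)$. Theorem 2.1 gives the other two conditions.

Conversely, let $F\in\mathcal D(G_\gamma)$. Put $B(t)=t^{\kappa+\gamma-1}A(t)\in RV_{\kappa-1}$. Lemmas 3.1 and 3.2 give
$$c_n=\frac{\beta^\kappa n^{\kappa+\gamma}}{\Gamma(\kappa)}\int e^{-\beta nt}B(t)\,\sigma(dt)\sim\beta^\kappa n^{\kappa+\gamma}\,\frac{B(1/(\beta n))}{\beta n}\sim a_n.$$
Since $H_\beta(g_n^*)=H_\beta(g_n)+\log(a_n/c_n)$, Theorem 2.1 completes the proof. ∎

## Appendix A

**Lemma A.1.** *Let $k\ge1$, $0<\beta<\infty$ and $\theta=\beta k+(\beta-1)\gamma$. Then*
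$$\int(g^{(k)})^\beta=\frac{\Gamma(\theta)}{\beta^\theta\,\Gamma(k)^\beta}\quad\text{if }\theta>0,$$
*and the integral is infinite if $\theta\le0$. Moreover,*
$$H_1(g^{(k)})=\log\Gamma(k)+k-(k+\gamma)\frac{\Gamma'(k)}{\Gamma(k)}.$$
*Finally, $\|g\|_\infty=\sup_{s>0}e^{-s}s^{1+\gamma}$, which is finite exactly when $\gamma\ge-1$.*

*Proof.* Substitute $x=z(s)$. Then $|dx|=s^{-1-\gamma}ds$ and $g^{(k)}(z(s))=s^{k+\gamma}e^{-s}/\Gamma(k)$. The first integral becomes $\Gamma(k)^{-\beta}\int_0^\infty s^{\theta-1}e^{-\beta s}ds$. The Shannon entropy becomes the mean of $\log\Gamma(k)+s-(k+\gamma)\log s$ under the density $s^{k-1}e^{-s}/\Gamma(k)$. The last claim follows from the formula for $g(z(s))$. ∎

## Appendix B

**Theorem B.1** (de Haan and Ferreira, 2006, Theorems 1.1.2, 1.1.6, 1.2.1, 1.2.5 and B.2.1). *Let (1.1) hold with $G=G_\gamma$. Put $U(y)=\inf\{x:F(x)\ge1-1/y\}$ and $a(y)=a_{\lfloor y\rfloor}$. Then $a$ is regularly varying at infinity with index $\gamma$, and*
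$$\frac{U(yx)-U(y)}{a(y)}\to\frac{x^\gamma-1}\gamma\qquad(y\to\infty)$$
*locally uniformly in $x>0$. The endpoint $r(F)$ is infinite if $\gamma>0$ and finite if $\gamma<0$. The function $u$ is finite, and $u(x)\sim a(1/\bar F(x))$ as $x\uparrow r(F)$.*

**Theorem B.2** (Resnick, 1987, Propositions 1.15–1.17). *If $F\in\mathcal D(G_\gamma)$ has a positive nonincreasing density near $r(F)$, then $R(x)\to1$ as $x\uparrow r(F)$.*

**Theorem B.3** (uniform convergence and Potter's bound; Bingham et al., 1987, Theorems 1.5.2 and 1.5.6). *If $B\in RV_\theta$, then $B(ts)/B(t)\to s^\theta$ locally uniformly in $s>0$. For every $\varepsilon>0$ there is $\delta>0$ such that*
$$B(ts)/B(t)\le2\max(s^{\theta+\varepsilon},s^{\theta-\varepsilon})\quad\text{whenever }t\le\delta\text{ and }ts\le\delta.$$

**Theorem B.4** (Karamata; Bingham et al., 1987, Theorem 1.7.1′). *Let $\nu$ be a nonnegative measure on $(0,\infty)$ whose Laplace transform $\hat\nu(y)$ is finite for large $y$. Let $B\in RV_\theta$ with $\theta>0$, and let $0\le c<\infty$. Then $\nu(0,t]/B(t)\to c$ as $t\downarrow0$ if and only if $\hat\nu(y)/B(1/y)\to c\,\Gamma(1+\theta)$ as $y\to\infty$.*

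**Lemma B.1** (Riesz–Scheffé). *Let $0<q<\infty$, let $h_j\to h$ in measure, and let $\int|h|^q<\infty$. Then $\int|h_j-h|^q\to0$ if and only if $\int|h_j|^q\to\int|h|^q$.*

One direction is the triangle inequality. The other is Fatou's lemma for $2^q(|h_j|^q+|h|^q)-|h_j-h|^q$, applied along almost everywhere convergent subsequences.
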